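# A necessary and sufficient condition for asymptotic normality of the two-stage generalized least squares estimator in the growth curve model

Claude

*Autonomous unpublished manuscript*

Consider the growth curve model $Y=X\Theta Z'+\mathcal E$, in which the rows of $\mathcal E$ are independent copies of a vector $\varepsilon$ that need not have any moments. Let $\hat\gamma$ be the two-stage generalized least squares estimator (5) of $\gamma=C\Theta D'$, and put $\varphi(u)=\inf\{\mathrm E\min((a'\varepsilon)^2,1):Z'a=D'u\}$. If the design is regular and $\gamma$ is a contrast or $\varepsilon$ is symmetric, then $\hat\gamma$ is asymptotically normal under some nonrandom normalization if and only if $\varphi(2u)/\varphi(u)\to4$ as $u\to0$. Under a centering condition, the same is true of every $\gamma$ with at least two rows. The condition on $\varphi$ is also equivalent to ratio consistency of the estimated covariance, and it validates the usual studentized statistic. The error laws for which the rate is $\sqrt n$ are determined as well. The theorem of Hu and Yan is the special case of finite error covariance.

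## 1. Introduction

The growth curve model of Potthoff and Roy [13] is

$$Y=X\Theta Z'+\mathcal E,\qquad \mathcal E=(\varepsilon_1,\dots,\varepsilon_n)'. \tag{1}$$

Here $Y$ is the $n\times p$ matrix of responses, $X$ and $Z$ are known $n\times m$ and $p\times q$ matrices of full column rank, and $\Theta$ is unknown. The $\varepsilon_i$ are independent copies of a random vector $\varepsilon$ whose law does not depend on $n$. The standard estimator $\hat\gamma$ of $\gamma=C\Theta D'$ inserts the residual covariance matrix into the generalized least squares formula. For normal errors it is the maximum likelihood estimator; see Khatri [9].

We first recall the relevant large sample theory. Hu and Yan [7], Theorem 4.2, proved that $\sqrt n(\hat\gamma-\gamma)$ is asymptotically normal if $\varepsilon$ has mean zero and a finite positive definite covariance, and $X'X/n$ has a positive definite limit. Hu, Yan and You [8] extended this to an additive model under the same moment assumption.

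Exact conditions are known for linear statistics, and $\hat\gamma$ is linear when $q=p$. Hahn and Klass [5] characterized the generalized domain of attraction of the normal law (GDAN), and Maller [10] related it to the behaviour of the sample covariance matrix. Vu, Maller and Klass [16] treated studentization, and Peligrad and Sang [12] treated weighted scalar sums. Converse theorems for the Student and Hotelling statistics are due to Giné, Götze and Mason [3] in dimension one, to Giné and Götze [2] for symmetric vectors, and to Wang and Zhou [17] in general. To our knowledge, no such condition has been found for $\hat\gamma$ when $q<p$.

In that case the estimator is nonlinear: it adjusts by regression for $p-q$ linear combinations of the errors (Rao [14]). The adjustment can remove heavy tails, and it can also expose them. As Example 4.7 shows, membership of the GDAN is not necessary for asymptotic normality of $\hat\gamma$, and asymptotic normality of ordinary least squares is neither necessary nor sufficient.

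In this paper, the question is answered in terms of a truncated Gauss–Markov variance. Put $\mathcal A(u)=\{a\in\mathbb R^p:Z'a=D'u\}$ and

$$\psi(a)=\mathrm E\min\{(a'\varepsilon)^2,1\},\qquad \varphi(u)=\inf_{a\in\mathcal A(u)}\psi(a). \tag{2}$$

The exact condition is

$$\lim_{u\to0}\frac{\varphi(2u)}{\varphi(u)}=4. \tag{3}$$

Its necessity is proved against all affine normalizations, and from a single sequence of designs. We also allow $m=o(n)$, while $p$ stays fixed. The converse leaves out one case, in which $C$ has a single row, $\gamma$ is not a contrast and $\varepsilon$ is not symmetric.

The main step is Lemma 3.2, which extracts nonrandom weights from the fitted ones. It adapts to regression residuals the classical principle that Poisson jumps are incompatible with Gaussian tails. For a related converse, concerning lightly trimmed sums, see Mori [11].

Section 2 contains the assumptions and three preliminary lemmas. Section 3 characterizes consistency of the covariance estimator, and Section 4 characterizes asymptotic normality of $\hat\gamma$.

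## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, $\mathbf 1$ for a vector of ones, and $P_A$ for the orthogonal projection onto the column space of $A$. Square roots of matrices are symmetric, $\Rightarrow$ denotes convergence in distribution, and $\tau(y)=\max\{-1,\min(y,1)\}$. All results for sequences indexed by $n$ hold equally along subsequences.

The following assumptions are in force throughout. The $t\times q$ matrix $D$ has rank $t$, and $D$ and $Z$ are fixed. The $s\times m$ matrix $C$ has fixed rank $s$. The matrices $X$ and $C$ may depend on $n$ in any way, subject to $m=o(n)$. The law of $\varepsilon$ is not concentrated on a hyperplane, and

$$\mathrm E(a'\varepsilon)=0\quad\text{whenever}\quad \mathrm E(a'\varepsilon)^2<\infty. \tag{4}$$

Condition (4) is a convention about location, since every law has a translate that satisfies it.

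For positive definite $S$, let

$$L(S)=S^{-1}Z(Z'S^{-1}Z)^{-1}D',\qquad \Gamma(S)=D(Z'S^{-1}Z)^{-1}D'.$$

The estimators studied in [7] are

$$\hat\Sigma=\frac{Y'(I-P_X)Y}{n-m},\qquad \hat\gamma=C(X'X)^{-1}X'YL(\hat\Sigma),\qquad \hat\Gamma=\Gamma(\hat\Sigma). \tag{5}$$

The last two may be defined arbitrarily when $\hat\Sigma$ is singular. We have $L(S)u\in\mathcal A(u)$ and the Gauss–Markov identity

$$a'Sa=u'\Gamma(S)u+(a-L(S)u)'S(a-L(S)u),\qquad a\in\mathcal A(u). \tag{6}$$

Put $V_n=C(X'X)^{-1}C'$ and $K=X(X'X)^{-1}C'V_n^{-1/2}$, with rows $K_i'$. Then $K'K=I_s$ and

$$V_n^{-1/2}(\hat\gamma-\gamma)=K'\mathcal EL(\hat\Sigma). \tag{7}$$

We call $\gamma$ a *contrast* if $K'\mathbf 1=0$; comparisons between treatment groups are of this kind. We call the design *regular* if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sum_{i=1}^n|K_i|^2\,1\{n|K_i|^2>M\}=0. \tag{8}$$

Since $|K_i|^2\le(P_X)_{ii}$, this holds, for example, if $X$ has bounded entries and $X'X/n$ has a positive definite limit.

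For parameters other than contrasts we shall use the centering condition

$$\sup_{a\ne0}\frac{|\mathrm E\,\tau(a'\varepsilon)|}{\psi(a)}<\infty. \tag{9}$$

This is a multivariate form of Griffin's [4] criterion for tightness of the Student statistic. It holds for every law symmetric about the origin. It also holds for every mean zero law in the GDAN, and so under the assumptions of [7]; see Remark 4.6.

Let $f$ be either $\psi$ or $\varphi$. Then $f$ is even and continuous, $\sqrt f$ is subadditive, and for some $c_0>0$,

$$f(x)\le f(\lambda x)\le\lambda^2f(x)\quad(\lambda\ge1),\qquad f(x)\ge c_0\min(|x|^2,1). \tag{10}$$

For $\psi$ these facts follow from the definition, Minkowski's inequality and positivity on the unit sphere. They pass to $\varphi$ because the constraint is linear, $|a|\ge\text{const}\cdot|u|$ on $\mathcal A(u)$, and $\varphi(u)\le\psi(L(I)u)$. In particular, the infimum in (2) is attained for all small $u$.

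The first lemma uses the standard construction of an Auerbach basis.

**Lemma 2.1.** *Let $f\in\{\psi,\varphi\}$ and $M>0$. For large $n$ there is a nonsingular matrix $B_n$ whose columns satisfy $nf\le M$, such that*

$$nf(B_n\alpha)\le M\ \text{ implies }\ |\alpha|_\infty\le1,\qquad |\alpha|_\infty\ge1\ \text{ implies }\ nf(B_n\alpha)\ge M.$$

*For $f=\psi$, put $x=B_n'\varepsilon$, $x_i=B_n'\varepsilon_i$ and*

$$Q_n(\delta)=n\mathrm E[xx';|x|\le\delta],\qquad \hat Q_n(\delta)=\sum_i x_ix_i'1\{|x_i|\le\delta\}.$$

*Then, for $0<\delta\le1$,*

$$\operatorname{tr}Q_n(\delta)\le pM,\qquad nP(|x|>\delta)\le pM/\delta^2,\qquad \mathrm E|\hat Q_n(\delta)-Q_n(\delta)|^2\le pM\delta^2. \tag{11}$$

**Proof.** For $n>M/c_0$, the set $\{nf\le M\}$ is a compact neighbourhood of the origin. Choose the columns of $B_n$ in this set so as to maximize $|\det B_n|$. Cramer's rule gives the first implication, and the second follows by continuity. Summing over coordinates gives $n\mathrm E\min(|x|^2,1)\le pM$, which implies (11). □

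The next lemma controls $\psi$ at vectors that depend on the data.

**Lemma 2.2.** *Let $\Lambda_n=\sup\{n\psi(a):|\mathcal Ea|\le1\}$. Then $\mathrm E\Lambda_n\le2p$, and $n\psi(a)\le\Lambda_n\max(1,|\mathcal Ea|^2)$ for all $a$.*

**Proof.** Append an independent row $\varepsilon_{n+1}'$ to $\mathcal E$. Let $h$ be the last diagonal entry of the projection onto the column space of the enlarged matrix. By exchangeability, $\mathrm Eh\le p/(n+1)$. If $|\mathcal Ea|\le1$, the Cauchy–Schwarz inequality gives

$$h\ge\frac{(a'\varepsilon_{n+1})^2}{1+(a'\varepsilon_{n+1})^2}\ge\frac12\min\{(a'\varepsilon_{n+1})^2,1\}.$$

Hence $\Lambda_n\le2n\mathrm E(h\mid\mathcal E)$. The last assertion follows from (10). □

Put $W=\mathcal E'\mathcal E$, $H_n=|P_{\mathcal E}\mathbf 1|^2$ and $r(u)=\mathcal EL(W)u$, with $r(u)=0$ if $W$ is singular. The coordinates of $r(u)$ are exchangeable. When $W$ is nonsingular, (6) gives

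$$|r(u)|^2=u'\Gamma(W)u,\qquad |\mathcal Ea|^2=|r(u)|^2+|\mathcal Ea-r(u)|^2\quad(a\in\mathcal A(u)). \tag{12}$$

**Lemma 2.3.**

(a) *$H_n=o_P(n)$. Under (9), $H_n=O_P(1)$.*

(b) *$W$ and $\hat\Sigma$ are nonsingular with probability tending to one, and $nu'\hat\Gamma u=(1+o_P(1))|r(u)|^2$ uniformly in $u$.*

(c) *Let $w\in\mathbb R^n$ be nonrandom with $|w|^2=n$. If $w'\mathbf 1=0$ or (9) holds, then $|P_{\mathcal E}w|=O_P(1)$ and, uniformly in $u$,*

$$w'\mathcal EL(\hat\Sigma)u=w'r(u)+o_P(1)|r(u)|. \tag{13}$$

**Proof.** (a) Fix an outcome at which the strong law holds for all moments of order at most two restricted to $\{|\varepsilon|\le M\}$, for every integer $M$. The least eigenvalue of $W/n$ is then eventually bounded away from zero. The vectors $b_n=W^{-1}\mathcal E'\mathbf 1$ are bounded, because $b_n'Wb_n=H_n\le n$. Moreover,

$$1-H_n/n=n^{-1}\sum_i(1-b_n'\varepsilon_i)^2.$$

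Along a subsequence on which $b_n\to b$, the lower limit of the right side is at least $\mathrm E[(1-b'\varepsilon)^2;|\varepsilon|\le M]$ for every $M$. It is therefore at least $\mathrm E(1-b'\varepsilon)^2$, which is at least $1$ by (4). So $H_n/n\to0$ almost surely.

Now assume (9). Since $\sqrt{H_n}=\sup\{|\mathbf 1'\mathcal Ea|:|\mathcal Ea|\le1\}$, on the event $\{\Lambda_n\le M\}$ we have

$$\sqrt{H_n}\le\sup_{n\psi(a)\le M}\Big|\sum_i\tau(a'\varepsilon_i)\Big|.$$

By (9), the means of these sums are uniformly bounded. Apply Lemma 2.1 with $\delta=p^{-1/2}$, and put $x_i^*=x_i1\{|x_i|\le\delta\}$. For $a=B_n\alpha$ in the supremum, $\tau(a'\varepsilon_i)=\alpha'x_i$ whenever $|x_i|\le\delta$. Each sum therefore differs from its mean by at most

$$\sqrt p\,\Big|\sum_i(x_i^*-\mathrm Ex_i^*)\Big|+\#\{i:|x_i|>\delta\}+nP(|x|>\delta).$$

This is $O_P(1)$ by (11). Since $\Lambda_n=O_P(1)$, we obtain $H_n=O_P(1)$.

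(b) The matrix $\mathrm EP_{\mathcal E}$ commutes with permutations. It acts on $\mathbf 1^\perp$ as a scalar not exceeding $p/(n-1)$, and on $\mathbf 1$ as $\mathrm EH_n/n$. Thus $\rho_n=\operatorname{tr}(P_XP_{\mathcal E})$ satisfies

$$\mathrm E\rho_n\le mp/(n-1)+\mathrm EH_n/n\to0.$$

Also $(1-\rho_n)W\le(n-m)\hat\Sigma\le W$. Minimizing these quadratic forms over $\mathcal A(u)$ proves (b).

(c) Split $w$ into its components along $\mathbf 1$ and in $\mathbf 1^\perp$. Part (a) and the form of $\mathrm EP_{\mathcal E}$ give $|P_{\mathcal E}w|=O_P(1)$. The matrix inequalities in (b) give $(1-\rho_n)|\mathcal EL(\hat\Sigma)u|^2\le|r(u)|^2$. By (12), $|\mathcal EL(\hat\Sigma)u-r(u)|=o_P(1)|r(u)|$. This difference lies in the column space of $\mathcal E$, so (13) follows. □

## 3. Consistency

Without second moments, $\hat\Gamma$ may diverge, and at different rates in different directions. The appropriate notion is therefore ratio consistency. In this section, we show that it is equivalent to (3).

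Call a nonrandom sequence $a_n\in\mathbb R^p$ a *Lindeberg sequence* if $n\psi(a_n)=O(1)$ and $nP(|a_n'\varepsilon|>\delta)\to0$ for every $\delta>0$. Such sequences form a vector space. For each of them, with probability tending to one, $a_n'\varepsilon_i=\tau(a_n'\varepsilon_i)$ for all $i\le n$. Also $n\mathrm E\tau(a_n'\varepsilon)^4\to0$. By Chebyshev's inequality,

$$|\mathcal Ea_n|^2=n\psi(a_n)+o_P(1). \tag{14}$$

**Lemma 3.1.** *Assume (3). Let $n\varphi(u_n)=O(1)$, and let $a_n$ minimize $\psi$ on $\mathcal A(u_n)$. Then $a_n$ is a Lindeberg sequence, and*

$$|r(u_n)|^2=n\varphi(u_n)+o_P(1),\qquad |\mathcal Ea_n-r(u_n)|=o_P(1).$$

**Proof.** By (10), $u_n\to0$. For $\lambda\in\{2,4,8,\dots\}$, condition (3) gives

$$n\varphi(\lambda u_n)=\lambda^2n\varphi(u_n)+o(1). \tag{15}$$

Put $y=a_n'\varepsilon$. Since $\psi(\lambda a_n)\ge\varphi(\lambda u_n)$,

$$3\lambda^{-2}nP(|y|\ge2/\lambda)\le n\mathrm E[\min(y^2,1)-\min(y^2,\lambda^{-2})]\le o(1).$$

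So $a_n$ is a Lindeberg sequence. By (12) and (14), $|r(u_n)|^2\le n\varphi(u_n)+o_P(1)$.

For the reverse inequality, let $\tilde a=L(W)u_n$. Lemma 2.2 gives $n\psi(\tilde a)=O_P(1)$. On $\{n\psi(\tilde a)\le M\}$, Lemma 2.1 gives $\tilde a=B_n\alpha$ with $|\alpha|^2\le p$, and

$$n\varphi(\lambda u_n)\le n\psi(\lambda\tilde a)\le\lambda^2\alpha'Q_n(\delta)\alpha+pM/\delta^2.$$

On this event, by (15),

$$|r(u_n)|^2\ge\alpha'\hat Q_n(\delta)\alpha\ge n\varphi(u_n)-\frac{pM}{\lambda^2\delta^2}-p|\hat Q_n(\delta)-Q_n(\delta)|-o(1).$$

Choose $M$ large, then $\delta$ small, then $\lambda$ large, and use (11). This proves the first relation. The second follows from (12) and (14). □

The following lemma works in the opposite direction. It produces a Lindeberg sequence from information about the residuals alone.

**Lemma 3.2.** *Let $u_n$ be nonrandom, and write $r=r(u_n)=(r_1,\dots,r_n)'$. Suppose that $|r|=O_P(1)$ and that:*

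(i) *$\sum_i r_i^21\{|r_i|\le\delta_n\}\le1+o_P(1)$ for every nonrandom sequence $\delta_n\to0$;*

(ii) *for each $\zeta>0$ there is $c>0$ such that, for all large $k$,*

$$\limsup_n P(\#\{i:|r_i|>\zeta\}\ge k)\le e^{-ck^2}.$$

*Then, along a subsequence, there is a Lindeberg sequence $a_n\in\mathcal A(u_n)$ with $\limsup n\psi(a_n)\le1$.*

**Proof.** Apply Lemma 2.1 with $f=\psi$ and $M=2$. Pass to a subsequence on which $\operatorname{tr}Q_n(1/j)\to\sigma_j$ for every $j\ge1$. The $\sigma_j$ decrease to a limit $\sigma_\infty$. Choose $\delta_n\to0$ so slowly that $\operatorname{tr}Q_n(\delta_n)\to\sigma_\infty$.

On the event that $W$ is nonsingular, write $L(W)u_n=B_n\tilde\alpha$ and put

$$\hat\alpha=\tilde\alpha/\max(1,|\tilde\alpha|_\infty).$$

Off that event, put $\hat\alpha=0$. Then $|\hat\alpha|^2\le p$ and $|\hat\alpha'x_i|\le|r_i|$. Therefore

$$\hat\alpha'\hat Q_n(\delta_n)\hat\alpha\le\sum_i\min(r_i^2,p\delta_n^2)\le\sum_i r_i^21\{r_i^2\le\delta_n\}+p\delta_n|r|^2.$$

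By (i) and (11),

$$\hat\alpha'Q_n(\delta_n)\hat\alpha\le1+o_P(1). \tag{16}$$

Fix $\eta\in(0,1/3)$. Choose $\delta=1/j$ so that $\sqrt p\,\delta\le\eta$ and, for all large $n$,

$$p\{\operatorname{tr}Q_n(\delta)-\operatorname{tr}Q_n(\delta_n)\}\le\eta. \tag{17}$$

Put $\nu=2p/\delta^2$, $\zeta=\eta/(3\nu)$ and

$$\nu_n=nP(|x|>\delta)\le\nu,\qquad J_n(\alpha)=nP(|\alpha'x|>\zeta,\ |x|>\delta).$$

We claim that

$$\liminf_n P\{J_n(\hat\alpha)\le2\eta/3\}>0. \tag{18}$$

The event is certain when $\nu_n\le2\eta/3$, so consider the remaining $n$. Let $\Omega_k$ be the event that exactly $k$ of the $|x_i|$ exceed $\delta$. For fixed $k$, the binomial formula gives

$$P(\Omega_k)\ge\pi_k-o(1),\qquad \pi_k=e^{-\nu}(2\eta/3)^k/k!.$$

Given $\Omega_k$, those $k$ vectors are independent, each with the law of $x$ given $|x|>\delta$. The sets $\{x:|\alpha'x|>\zeta\}$ form a Vapnik–Chervonenkis class. Empirical frequencies thus converge in probability uniformly over these sets, at a rate that does not depend on the underlying law [15]. Hence, for all $k$ beyond a threshold independent of $n$, with conditional probability at least $1/2$,

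$$J_n(\alpha)/\nu_n\le k^{-1}\#\{i:|\alpha'x_i|>\zeta\}+\zeta\qquad\text{for all }\alpha.$$

Since $\log(1/\pi_k)=O(k\log k)$, assumption (ii) allows us to fix such a $k$ with

$$\limsup_n P(\#\{i:|r_i|>\zeta\}\ge\zeta k)<\pi_k/4.$$

Recall that $|\hat\alpha'x_i|\le|r_i|$. With probability at least $\pi_k/4-o(1)$, we then have $J_n(\hat\alpha)\le2\zeta\nu=2\eta/3$. This proves (18).

By (16) and (18), for every large $n$ there is an outcome at which $W$ is nonsingular, $\hat\alpha'Q_n(\delta_n)\hat\alpha\le1+\eta$ and $J_n(\hat\alpha)\le2\eta/3$. Let $\alpha$ be the value of $\hat\alpha$ at that outcome, and consider the nonrandom vector $a=B_n\alpha$. The choice of $\delta$ and (17) give

$$nP(|a'\varepsilon|>\eta)\le J_n(\alpha)\le\eta,$$

$$n\psi(a)\le\alpha'Q_n(\delta)\alpha+\zeta^2\nu+J_n(\alpha)\le1+3\eta<2.$$

By Lemma 2.1, $|\alpha|_\infty<1$. Thus $\hat\alpha=\tilde\alpha$ at the chosen outcome, and $a\in\mathcal A(u_n)$. The subsequence does not depend on $\eta$, so letting $\eta$ tend to zero slowly gives the required sequence. □

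We can now characterize consistency.

**Theorem 3.3.** *Condition (3) holds if and only if there are nonrandom positive definite matrices $\Gamma_n$ such that*

$$\Gamma_n^{-1/2}\hat\Gamma\,\Gamma_n^{-1/2}\to I_t\quad\text{in probability}. \tag{19}$$

*Any such matrices satisfy*

$$n\varphi(u_n)=nu_n'\Gamma_nu_n+o(1)\quad\text{whenever }nu_n'\Gamma_nu_n=O(1). \tag{20}$$

**Proof.** Assume (3), and take $B_n$ from Lemma 2.1 with $f=\varphi$ and $M=1$. For bounded $\alpha_n$, subadditivity and (10) show that $n\varphi(B_n\alpha_n)$ is bounded. So Lemma 3.1 gives

$$\alpha_n'B_n'\Gamma(W)B_n\alpha_n=n\varphi(B_n\alpha_n)+o_P(1).$$

By polarization, $B_n'\Gamma(W)B_n=G_n+o_P(1)$ for bounded nonrandom symmetric matrices $G_n$. Whenever $|\alpha_n|_\infty=1$, Lemma 2.1 gives $\alpha_n'G_n\alpha_n\ge1-o(1)$. The least eigenvalue of $G_n$ is thus eventually bounded away from zero. By Lemma 2.3(b), (19) holds with $\Gamma_n=n^{-1}(B_n')^{-1}G_nB_n^{-1}$.

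Conversely, assume (19), and let $nu_n'\Gamma_nu_n=1$. Then $|r(u_n)|^2\to1$ in probability, so Lemma 3.2 applies along every subsequence. For $0<\lambda\le1$, the sequence it provides satisfies

$$n\varphi(\lambda u_n)\le n\psi(\lambda a_n)\le\lambda^2n\psi(a_n)+nP(|a_n'\varepsilon|>1)\le\lambda^2+o(1).$$

On the other hand, for every $a\in\mathcal A(u_n)$,

$$n\psi(\lambda a)\ge\mathrm E\min(\lambda^2|\mathcal Ea|^2,1)\ge\mathrm E\min(\lambda^2|r(u_n)|^2,1)\to\lambda^2.$$

Consequently,

$$n\varphi(\lambda u_n)\to\lambda^2\qquad(0<\lambda\le1). \tag{21}$$

Now let $v_j\to0$ with $v_j\ne0$. Pass to a subsequence on which $n_j=\lfloor1/(9\varphi(v_j))\rfloor$ increases strictly. Write $v_j=\lambda_ju_{n_j}$, where $\lambda_j>0$ and $u_{n_j}$ is normalized as above. Since $n_j\varphi(v_j)\to1/9$, (21) and monotonicity in $\lambda$ force $\lambda_j\to1/3$. They then give $n_j\varphi(2v_j)\to4/9$. This proves (3).

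Finally, if $nu_n'\Gamma_nu_n$ is bounded, then so is $n\varphi(u_n)$, by (21) and (10). Comparing Lemma 3.1 with (19) gives (20). □

## 4. Asymptotic normality

We need two more lemmas. The first shows that (9) removes the bias.

**Lemma 4.1.** *Under (3) and (9), the sequence $a_n$ of Lemma 3.1 satisfies $n\mathrm E\tau(a_n'\varepsilon)\to0$.*

**Proof.** Write $\mu(a)=\mathrm E\tau(a'\varepsilon)$. Let $\beta$ be the upper limit of $|\mu(a)|/\varphi(u)$ as $u\to0$, with $a$ ranging over the minimizers of $\psi$ on $\mathcal A(u)$. By (9), $\beta<\infty$. It suffices to prove that $\beta=0$.

Along a subsequence, choose $u_n$ and minimizers $a_n$ with $n\varphi(u_n)\to1$ and $n|\mu(a_n)|\to\beta$. Let $b_n$ minimize $\psi$ on $\mathcal A(u_n/2)$, and put $d_n=a_n-2b_n$. By Lemma 3.1 and linearity of $r(\cdot)$, $d_n$ is a Lindeberg sequence with $|\mathcal Ed_n|=o_P(1)$. Hence $n\psi(d_n)\to0$ by (14), and $n\mu(d_n)\to0$ by (9).

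All three sequences are Lindeberg and $\tau$ is linear on $[-1,1]$, so $n\{\mu(a_n)-2\mu(b_n)-\mu(d_n)\}\to0$. Thus $n|\mu(b_n)|\to\beta/2$, while $n\varphi(u_n/2)\to1/4$. The definition of $\beta$ now gives $2\beta\le\beta$. □

The second lemma is a version of Hájek's [6] coupling for linear permutation statistics.

**Lemma 4.2.** *Assume (8). Let $w=\sqrt nKe_n$ for nonrandom unit vectors $e_n$, and suppose that $w'\mathbf 1=0$ or that $\varepsilon$ is symmetric about the origin. Let $r=r(u_n)$ with $u_n$ nonrandom. Along a subsequence, $(w'r,|r|)$ has the same law as*

$$\Big(\sum_i\xi_ir_i+o_P(1)|r|,\ |r|\Big),$$

*where the $\xi_i$ are i.i.d., independent of $r$, and have a fixed law with mean $0$ and variance $1$.*

**Proof.** By exchangeability, we may take $w_1\le\dots\le w_n$. By (8), along a subsequence the empirical law of the $w_i$ converges in the quadratic Wasserstein distance to a law $F$ with second moment $1$.

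Let $U_i$ be i.i.d. uniform variables independent of $\mathcal E$. Put $\xi_i=F^{-1}(U_i)$, let $\pi(i)$ be the rank of $U_i$, and put $d_i=w_{\pi(i)}-\xi_i$. Replacing $w_i$ by $w_{\pi(i)}$ does not change the law of $(w'r,|r|)$. The $d_i$ are exchangeable, and $n^{-1}\sum d_i^2$ is the squared Wasserstein distance between the empirical laws of the $w_i$ and the $\xi_i$. It tends to zero almost surely and is at most $2+2n^{-1}\sum\xi_i^2$, which is uniformly integrable. Hence $\mathrm Ed_1^2\to0$.

If $w'\mathbf 1=0$, then $F$ has mean zero and $\sum d_i=-\sum\xi_i$. Taking second moments gives $\mathrm Ed_1d_2=(1-\mathrm Ed_1^2)/(n-1)$. Since $(\mathbf 1'r)^2\le H_n|r|^2$, for large $n$ we have

$$\mathrm E\Big[\Big(\sum_id_ir_i\Big)^2\,\Big|\,\mathcal E\Big]\le\Big(\mathrm Ed_1^2+\frac{H_n}{n-1}\Big)|r|^2=o_P(1)|r|^2.$$

If $\varepsilon$ is symmetric, the law of $r$ is also invariant under sign changes of its coordinates. We may then replace $w_{\pi(i)}$ and $\xi_i$ by $s_iw_{\pi(i)}$ and $s_i\xi_i$, with independent random signs $s_i$. The conditional second moment of the error is now $|r|^2\mathrm Ed_1^2$. □

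The following theorem is the main result of the paper.

**Theorem 4.3.** *Suppose that the design is regular.*

(a) *Assume that $\gamma$ is a contrast or that (9) holds. If (3) holds, then, with $\Gamma_n$ as in Theorem 3.3,*

$$V_n^{-1/2}(\hat\gamma-\gamma)\Gamma_n^{-1/2}\Rightarrow\mathcal N_{s\times t}(0,I). \tag{22}$$

(b) *Assume that $\gamma$ is a contrast, or $s\ge2$, or $\varepsilon$ is symmetric about the origin. If $A_n\operatorname{vec}(\hat\gamma)-b_n\Rightarrow\mathcal N_{st}(0,I)$ for some nonrandom nonsingular matrices $A_n$ and vectors $b_n$, then (3) holds.*

*Thus (3) is necessary and sufficient for asymptotic normality of $\hat\gamma$ in each of three cases: $\gamma$ is a contrast; $\varepsilon$ is symmetric; $s\ge2$ and (9) holds.*

**Proof.** (a) Let $u_{n1},\dots,u_{nt}$ be the columns of $(n\Gamma_n)^{-1/2}$. By (20), Lemma 3.1 applies to each of them. Let $a_{nj}$ be the corresponding minimizers and $L_n=(a_{n1},\dots,a_{nt})$. Apply Lemma 2.3(c) to each column $w$ of $\sqrt nK$, and note that

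$$|w'\{r(u_{nj})-\mathcal Ea_{nj}\}|\le|P_{\mathcal E}w|\,|r(u_{nj})-\mathcal Ea_{nj}|=o_P(1).$$

By (7), the left side of (22) equals

$$\sqrt nK'\mathcal EL_n+o_P(1)=\sum_i\sqrt nK_iy_i'+o_P(1),\qquad y_i=(\tau(a_{nj}'\varepsilon_i))_{j\le t}.$$

The mean of the sum is $\sqrt nK'\mathbf 1\,\mathrm Ey_1'$. It vanishes for a contrast. Under (9), it tends to zero by Lemma 4.1, because $|\sqrt nK'\mathbf 1|\le n$.

Lemma 3.1 and (19) give $\sum y_iy_i'\to I_t$ in probability. As $n\mathrm E|y_1|^4\to0$, it follows that $n\mathrm Ey_1y_1'\to I_t$. With probability tending to one, $|\sum y_i|^2\le H_n|\mathcal EL_n|^2=o_P(n)$. Since $\sum y_i-n\mathrm Ey_1=O_P(1)$, we get $n|\mathrm Ey_1|^2\to0$. The covariance of the sum, $I_s\otimes n\operatorname{Cov}(y_1)$, therefore tends to $I$.

For $\delta,M>0$,

$$\sum_i\mathrm E\big[n|K_i|^2|y_i|^2;\ n|K_i|^2|y_i|^2>\delta\big]\le n\mathrm E|y_1|^2\sum_i|K_i|^21\{n|K_i|^2>M\}+\frac{sM}{\delta}\,n\mathrm E|y_1|^4.$$

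By (8), the left side tends to zero. The squared means of the summands add up to $sn|\mathrm Ey_1|^2\to0$, so the centered summands also satisfy Lindeberg's condition. This proves (22).

(b) Choose unit vectors $e_n$ so that $w=\sqrt nKe_n$ satisfies the assumptions of Lemma 4.2. When $s\ge2$, we can always arrange $w'\mathbf 1=0$. Lemma 2.3(c) also applies, since symmetry implies (9). By (7),

$$w'\mathcal EL(\hat\Sigma)u=\ell_n(u)'\{A_n\operatorname{vec}(\hat\gamma)-b_n\}+\text{a nonrandom term},$$

where $\ell_n$ is a nonrandom injective linear map. Define $\Gamma_n$ by $nu'\Gamma_nu=|\ell_n(u)|^2$, and take any $u_n$ with $nu_n'\Gamma_nu_n=1$. There are constants $c_n$ such that

$$S_n=w'\mathcal EL(\hat\Sigma)u_n-c_n\Rightarrow N,$$

where $N$ is standard normal.

We shall prove that $r=r(u_n)$ satisfies $|r|^2\to1$ in probability. Polarization and Lemma 2.3(b) then give (19), and Theorem 3.3 gives (3). It is enough to prove this convergence along a further subsequence of any subsequence, so we may use the variables $\xi_i$ of Lemma 4.2. Let $\xi_i^*$ be independent copies of them.

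*Step 1: $|r|$ is bounded in probability.* For a unit vector $v$, the sum $\sum(\xi_i-\xi_i^*)v_i$ has second moment $2$. By symmetry and the inequalities of Jensen and Khintchine, its first absolute moment is at least $\mathrm E|\xi_1-\xi_1^*|/\sqrt3$. The Paley–Zygmund inequality gives $\theta>0$, independent of $v$, such that its modulus exceeds $2\theta$ with probability at least $2\theta$. Hence

$$P\Big(\Big|\sum_i\xi_iv_i-b\Big|>\theta\Big)\ge\theta\qquad\text{for all }b\in\mathbb R.$$

Condition on $r$, and use Lemma 4.2 and (13). For every $M>0$, we obtain

$$P(|S_n|>\theta M/4)\ge\theta P(|r|>M)-o(1).$$

Thus $|r|=O_P(1)$. Lemma 4.2 and (13) now yield

$$T_n=\sum_i\xi_ir_i-c_n\Rightarrow N. \tag{23}$$

*Step 2: condition (ii) of Lemma 3.2.* Choose $\theta_1>0$ with $P(\xi_1-\xi_1^*>\theta_1)\ge\theta_1$. Suppose that $r$ has $k$ coordinates of modulus greater than $\zeta$. With conditional probability at least $\theta_1^k$, each of the corresponding terms $(\xi_i-\xi_i^*)r_i$ exceeds $\theta_1\zeta$. The sum of the other terms is conditionally symmetric and independent of these. So $\sum(\xi_i-\xi_i^*)r_i\ge k\theta_1\zeta$ with conditional probability at least $\theta_1^k/2$. This sum is a difference of two variables distributed as $T_n$. By (23),

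$$\limsup_nP(\#\{i:|r_i|>\zeta\}\ge k)\le4\theta_1^{-k}P(|N|\ge k\theta_1\zeta/2),$$

which implies (ii).

*Step 3: condition (i) of Lemma 3.2.* Let $\delta_n\to0$ and $\eta>0$, and let $\Omega$ be the event $\sum r_i^21\{|r_i|\le\delta_n\}>1+\eta$. On $\Omega$, select from $r$ an index set $I$ with

$$\max_{i\in I}|r_i|\le\delta_n,\qquad 1+\eta\le\sum_{i\in I}r_i^2\le1+\eta+\delta_n^2.$$

By Lindeberg's theorem, the conditional distribution function of $\sum_{i\in I}\xi_ir_i$ converges to that of $\sqrt{1+\eta}\,N$, uniformly in its argument and in such $r$. The rest of $T_n$ is conditionally independent of this sum. Among intervals of a given length, the centered one has the largest normal probability. Hence, for $z>0$, uniformly on $\Omega$,

$$P(|T_n|>z\mid r)\ge P(\sqrt{1+\eta}\,|N|>z)-o(1).$$

By (23),

$$\limsup_nP(\Omega)\le\frac{P(|N|>z)}{P(\sqrt{1+\eta}\,|N|>z)}.$$

Letting $z\to\infty$ proves (i).

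*Step 4: conclusion.* By Lemma 3.2, (12) and (14), along a further subsequence,

$$|r|^2\le|\mathcal Ea_n|^2\le1+o_P(1). \tag{24}$$

So (23) remains true when $\sum\xi_ir_i$ is multiplied by $1\{|r|^2\le2\}$. The resulting variable has variance $\mathrm E[|r|^2;|r|^2\le2]$. Variance is lower semicontinuous under weak convergence, and therefore

$$\liminf_n\mathrm E[|r|^2;|r|^2\le2]\ge1.$$

Together with (24), this gives $|r|^2\to1$ in probability. □

The matrices $\Gamma_n$ need not be known. The statistic in Corollary 4.3 of [7] remains valid without change.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3(a), including (3),*

$$V_n^{-1/2}(\hat\gamma-\gamma)\hat\Gamma^{-1/2}\Rightarrow\mathcal N_{s\times t}(0,I).$$

**Proof.** Put $U=\Gamma_n^{1/2}\hat\Gamma^{-1/2}$. We need $U\to I_t$ in probability; compare [16]. By (19), $\operatorname{tr}UU'\to t$. Operator monotonicity of the square root places $\hat\Gamma^{-1/2}$ between $(1\pm o_P(1))\Gamma_n^{-1/2}$, so $\operatorname{tr}U\to t$. Hence $|U-I_t|^2=\operatorname{tr}UU'-2\operatorname{tr}U+t\to0$ in probability. □

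Next we determine when the classical rate is attained. Consider the condition

$$\mathrm E|L'\varepsilon|^2<\infty\quad\text{for some }p\times t\text{ matrix }L\text{ with }Z'L=D'. \tag{25}$$

Under (25), the minimizer of $\mathrm E(a'\varepsilon)^2$ on $\mathcal A(u)$ is linear in $u$. Denote it by $L_0u$, and put $\Gamma_0=\operatorname{Cov}(L_0'\varepsilon)$.

**Corollary 4.5.**

(a) *Under (25), conditions (3) and (19) hold with $\Gamma_n=\Gamma_0$. Theorem 4.3(a) and Corollary 4.4 then remain true with regularity weakened to $\max_i|K_i|\to0$.*

(b) *In the setting of Theorem 4.3(b), if $V_n^{-1/2}(\hat\gamma-\gamma)$ has a nonsingular normal limit, then (25) holds.*

**Proof.** For any error law, as $\lambda\downarrow0$,

$$\lambda^{-2}\varphi(\lambda u)=\inf_{a\in\mathcal A(u)}\mathrm E\min\{(a'\varepsilon)^2,\lambda^{-2}\}\ \uparrow\ \inf_{a\in\mathcal A(u)}\mathrm E(a'\varepsilon)^2. \tag{26}$$

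Indeed, the limit is at most the right side. If it is finite, approximate minimizers are bounded by (10), and Fatou's lemma at a cluster point gives the reverse inequality.

(a) Dini's theorem on the unit sphere gives $\varphi(u)\sim u'\Gamma_0u$, and hence (3). Lemma 3.1 with $u_n=u/\sqrt n$ gives $|r(u)|^2/n\to u'\Gamma_0u$ in probability, and hence (19). By the law of large numbers and (12), $|\mathcal EL_0u-r(u)|^2=o_P(n)$. Lemma 2.3(c) therefore yields

$$V_n^{-1/2}(\hat\gamma-\gamma)=K'\mathcal EL_0+o_P(1).$$

The rows of $\mathcal EL_0$ are i.i.d. with mean zero and covariance $\Gamma_0$. Lindeberg's theorem applies as soon as $\max_i|K_i|\to0$.

(b) In this case the matrices $\Gamma_n$ constructed in the proof of Theorem 4.3(b) are bounded, and they satisfy (19). By (20), $n\varphi(u/\sqrt n)$ is bounded for each $u$. Now (26) gives (25). □

*Remark 4.6.* (i) For every $a$,

$$3P(|a'\varepsilon|>1)\le4\psi(a)-\psi(2a)\le3P(|a'\varepsilon|>1/2). \tag{27}$$

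When $Z=D=I_p$, condition (3) thus says that $P(|a'\varepsilon|>1)=o(\psi(a))$ as $a\to0$. This is the Hahn–Klass [5] criterion for the GDAN. For a law in the GDAN, $\psi(a/2)\le\psi(a)/3$ for small $a$. If its mean is zero, then

$$|\mathrm E\tau(a'\varepsilon)|\le\int_1^\infty P(|a'\varepsilon|>z)\,dz\le\sum_{j\ge0}2^j\psi(2^{-j}a)\le3\psi(a)$$

for small $a$, and (9) follows from (10).

(ii) Under the assumptions of [7], conditions (9) and (25) hold, and $\Gamma_0=D(Z'\Sigma^{-1}Z)^{-1}D'$. In that paper, rows are appended successively to $X$ and $X'X/n\to R>0$. The squared norm of the $n$th row is then $o(n)$, so $\max_i|K_i|\to0$. Thus Corollary 4.5(a), with $C$ and $D$ identity matrices, implies Theorem 4.2 of [7].

(iii) Condition (9) cannot simply be deleted from Theorem 4.3(a), although we do not claim that it is necessary. Take $X=\mathbf 1$, $Z=(1,0)'$, $C=D=1$ and $\varepsilon=(N,N+J)'$, where $N$ is standard normal and $J$ is independent of it with $P(J>z)=z^{-2}$ for $z\ge1$. Then (4) and (25) hold. The second coordinate has sample mean tending to $2$ and sample variance $(1+o_P(1))\log n$, while the sample covariance tends to $1$. Hence $(\log n)(\hat\gamma-\gamma)\to-2$ in probability, and (22) fails.

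We close with the comparison of treatment groups considered in [13] and [7].

*Example 4.7.* Let $X$ be the indicator matrix of a fixed number $m\ge2$ of equally large groups, and let $C=[I_{m-1}\ \ {-\mathbf 1}]$. The design is regular and $\gamma$ is a contrast. By Theorem 4.3, condition (3) decides whether $\hat\gamma$ is asymptotically normal.

(a) Let $\varepsilon=z+bv$. Here $z$ is multivariate Student with $\nu>1$ degrees of freedom and scale matrix $\Sigma_0>0$, $b$ is an independent standard Cauchy variable, and $v$ is a fixed vector outside the column space of $Z$. This law is not in the GDAN. If $v$ has no zero entry, no response has a mean. Define

$$u'\Gamma_*u=\min\{a'\Sigma_0a:a\in\mathcal A(u),\ v'a=0\},\qquad g(\sigma)=\mathrm E\min(\sigma^2t_\nu^2,1),$$

where $t_\nu$ is a univariate Student variable. Then $\varphi(u)\le g(\sqrt{u'\Gamma_*u})=o(|u|)$. Anderson's inequality [1] says that shifting a symmetric unimodal variable cannot increase the probability of a centered interval. It gives

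$$\psi(a)\ge\max\big\{g(\sqrt{a'\Sigma_0a}),\ P(|b\,v'a|>1)\big\}.$$

A minimizer of $\psi$ on $\mathcal A(u)$ therefore has $v'a=o(|u|)$, and so $a'\Sigma_0a\ge(1-o(1))u'\Gamma_*u$. It follows that $\varphi(u)\sim g(\sqrt{u'\Gamma_*u})$. There are three cases.

- If $\nu>2$, then $g(\sigma)\sim\nu\sigma^2/(\nu-2)$, and (22) holds with $\Gamma_n=\nu\Gamma_*/(\nu-2)$.
- If $\nu=2$, then $g(\sigma)\sim\sigma^2\log(1/\sigma^2)$, and by (20), (22) holds with $\Gamma_n=(\log n)\Gamma_*$. Here no nonzero linear combination of the errors has finite variance.
- If $1<\nu<2$, then $\varphi(2u)/\varphi(u)\to2^\nu$, and no affine normalization makes $\hat\gamma$ asymptotically standard normal.

In the first two cases the usual confidence regions are asymptotically valid, by Corollary 4.4. By contrast, if $L(I)'v\ne0$, the ordinary least squares estimator contains Cauchy averages and is not even consistent.

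(b) The reverse can also occur. Take $Z=(1,0)'$, $D=1$ and $\varepsilon=(z+y,z)'$, where $z$ is Student with two degrees of freedom. Let $y=US$, where $U$, $S$ and $z$ are independent and $U$ is uniform on $[-1,1]$. Let $S$ equal $s_j=\exp(4^j)$ with probability $2^j/s_j^2$ for $j\ge1$, and $1$ otherwise.

Anderson's inequality gives $\varphi(u)=\mathrm E\min(u^2y^2,1)$, which is $O(u^2\sqrt{\log(1/|u|)})$. This is negligible compared with $\mathrm E\min(u^2z^2,1)$. By subadditivity of $\sqrt\psi$, the variable $z+y$ satisfies the scalar form of (3), so ordinary least squares is asymptotically normal.

However, at $u=2/s_j$ we have $P(|uy|>1)\ge2^{j-1}/s_j^2\ge\text{const}\cdot\varphi(u)$. By (27), condition (3) fails. The two-stage estimator is therefore not asymptotically normal under any nonrandom normalization.
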